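# Interval-Passing Algorithm with Random Weights: Spatial-Coupling Thresholds Without Coupling and a Heavy-Tailed Phase Transition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask what the Interval-Passing Algorithm (IPA) gains when the nonzero entries of the measurement matrix are drawn at random. Their values are known not to affect which coordinates become exact after finitely many iterations. We show that they govern convergence, and we find the threshold in two noise-free models. First, take a $(d_v,d_c)$-regular Tanner graph with $d_v\ge3$ and girth growing faster than $\ln\ln n$, independent entries uniform on $\{1,R,\dots,R^{w-1}\}$, and a support of independent density $\epsilon$. If $\epsilon$ is below the density-evolution threshold of the *spatially coupled* binary ensemble of width $w$, then with high probability the IPA converges geometrically once $R$ exceeds a constant. Above that threshold it fails for every $R\ge1$. Second, take a dense $m\times n$ matrix of i.i.d. positive entries with a power tail of index $\alpha\in(0,1)$, and a fixed $k$-sparse non-negative signal, with $k$ and $m$ proportional to $n$. Then the IPA has a sharp phase transition at $m=(\pi\alpha/\sin\pi\alpha)\sqrt{kn}$, and we determine its rate of convergence.**

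***Index Terms*—Compressed sensing, density evolution, heavy-tailed matrices, interval-passing algorithm, low-density parity-check codes, spatial coupling.**

## I. Introduction

A sparse signal $\mathbf x\in\mathbb R^n_{\ge0}$ can often be recovered from $m<n$ measurements $\mathbf y=A\mathbf x$. One of the simplest methods is the Interval-Passing Algorithm (IPA) of Chandar *et al.* [2], which repeatedly tightens a lower and an upper bound on each coordinate. It is essentially the counter-braid decoder of Lu *et al.* [3]. Ravanmehr *et al.* [1] extended it from binary to non-negative matrices. They tested it on a low-density parity-check (LDPC) matrix whose ones were replaced by independent random numbers, declaring success at accuracy $10^{-6}$.

Later analyses set these numbers aside. Yakimenka and Rosnes [4] proved that the set of bounds that are exact at a given iteration depends only on the positions of the nonzero entries of $A$ and $\mathbf x$, and they characterized the failing supports. Better thresholds have been sought by changing the graph, in particular by spatial coupling [5], [6]. For dense matrices, Li *et al.* [7] studied the estimator $\min_c y_c/a_{cv}$, which is the initial upper bound of the IPA, on positive $\alpha$-stable entries. For $\alpha\le1/2$ they obtained accuracy $\eta$ from $O(\eta^{-\alpha}\sum_vx_v^\alpha\ln n)$ measurements, and they suggested that iterating might help.

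An interval can shrink to a point without ever becoming one. In this paper we therefore ask: *up to what sparsity does the IPA converge when its weights are random?* We give two answers, both for noise-free measurements and exact arithmetic.

On regular graphs of large girth with $d_v\ge3$, and for random supports, random weights do exactly what spatial coupling does. With $w$ geometrically spaced values, the supremum of the threshold over the spacing equals the coupled threshold of width $w$ (Theorem 1). The graph is not coupled: the decoding wave travels along the logarithm of the error. At a fixed ratio $m/n$, the gain over the binary matrix on the same graph is unbounded as the degrees grow (Proposition 1).

On the complete bipartite graph, any two variable nodes form a stopping set, so no nonzero coordinate of a signal with $k\ge2$ ever becomes exact [1], [4]. For i.i.d. entries with tail index $\alpha<1$ and linear sparsity, the IPA nevertheless converges above an explicit number of measurements, and fails below it (Theorem 2). Entries with a finite mean do not achieve this (Proposition 2).

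Our proofs adapt the comparison method of Fife and McLeod [9], the doubly exponential decay of Lentmaier *et al.* [10], Riordan's amplification argument for the $k$-core [11], and the Poisson trees of Aldous and Steele [12].

Section II fixes notation and defines the coupled threshold. Section III derives the error recursion of the IPA. Sections IV and V treat LDPC and dense matrices, and Section VI concludes.

## II. Preliminaries

### A. Compressed Sensing

Let $A=(a_{cv})$ be non-negative. Its Tanner graph has variable nodes $v\in V$, measurement nodes $c\in C$, and an edge wherever $a_{cv}>0$. Neighborhoods are denoted by $\mathcal N(\cdot)$, and every variable node has degree at least two. The signal has support $S$, sparsity $k=|S|$ and smallest nonzero value $x_{\min}$. Inequalities between vectors and the minimum $\wedge$ are coordinatewise. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

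### B. Spatially Coupled Ensembles

Fix $d_v\ge3$, $d_c\ge2$ and $w\ge1$. For $z\in[0,1]^{\mathbb Z}$ let

$$(\Phi z)_i=\Bigg[\frac1w\sum_{j=0}^{w-1}\bigg(1-\Big(1-\frac1w\sum_{j'=0}^{w-1}z_{i+j-j'}\Big)^{d_c-1}\bigg)\Bigg]^{d_v-1},\qquad F_\epsilon=\epsilon\,\Phi\circ\Phi .$$

The map $\Phi$ is the erasure update of the $(d_v,d_c,L,w)$ coupled ensemble [8]. On binary matrices from this ensemble, density evolution for two IPA iterations is $z\mapsto\epsilon1_I\Phi(1_I\Phi z)$, where $I=\{1,\dots,L\}$ and the initial value is $\epsilon1_I$. See [3], [5] for such recursions with Poisson measurement degrees.

**Definition 1:** *The coupled threshold $\epsilon_w$ is the infimum of the $\epsilon\le1$ for which some nonzero, finitely supported $z$ satisfies $z\le F_\epsilon z$. It is $1$ if there is no such $\epsilon$.*

This is the usual threshold as $L\to\infty$. Indeed, a nonzero limit of density evolution is such a $z$. Conversely, a translate of such a $z$ stays below all iterates when $L$ is large. The case $w=1$ is the uncoupled threshold.

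The map $F_\epsilon$ is monotone and continuous, commutes with shifts and reflection, and has range $r=2(w-1)$. Inputs larger than $1$ are truncated to $1$.

## III. Interval-Passing Algorithm

### A. Description of the Algorithm

The IPA [1] starts from $\mu^{(0)}_v=0$ and $M^{(0)}_v=\min_{c\in\mathcal N(v)}y_c/a_{cv}$. It then computes

$$\mu_v^{(l)}=\max_{c\in\mathcal N(v)}\frac{\big(y_c-\sum_{v'\ne v}a_{cv'}M^{(l-1)}_{v'}\big)_+}{a_{cv}},\qquad M_v^{(l)}=\min_{c\in\mathcal N(v)}\frac{y_c-\sum_{v'\ne v}a_{cv'}\mu^{(l-1)}_{v'}}{a_{cv}} .$$

Its estimate is $\mu^{(l)}$. We say that it *converges* if all widths $\Delta^{(l)}_v=M^{(l)}_v-\mu^{(l)}_v$ tend to zero.

### B. Error Recursion

Put $\xi^j=\mathbf x$ for even $j$ and $\xi^j=\infty$ for odd $j$. Define

$$(Tf)_v=\min_{c\in\mathcal N(v)}\frac1{a_{cv}}\sum_{v'\ne v}a_{cv'}f_{v'},\qquad f^0=\mathbf x,\qquad f^{j+1}=\xi^{j+1}\wedge Tf^j .$$

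**Lemma 1:** *Of the vectors $f^l$ and $f^{l+1}$, the even-indexed one is $\mathbf x-\mu^{(l)}$ and the odd-indexed one is $M^{(l)}-\mathbf x$. They are nondecreasing in $\mathbf x$, and $f^{j+2}\le f^j$. If the IPA does not converge, some $v\in S$ has $\mu_v^{(l)}=0$ for all $l$.*

*Proof:* The first statement follows by substituting $\mathbf y=A\mathbf x$ into the updates. The second holds because $T$ is monotone and $f^2\le f^0$.

For the third, $f=\lim_tf^{2t}$ is nonzero and satisfies $f\le T^2f$. Suppose that $f_v<x_v$ for all $v\in S$. Since $T$ is homogeneous, for small $\eta>0$ the vector $(1+\eta)f$ lies below every $f^{2t}$. This is a contradiction. ■

**Example 1:** *Let $A=\begin{pmatrix}1&a\\a&1\end{pmatrix}$ with $0<a<1$, and let $\mathbf x=(1,1)$. The support is a stopping set, but $f^j=(a^j,a^j)$.*

We also need extrinsic messages. Let $e^0_{v\to c}=x_v$ and

$$p^j_{c\to v}=\sum_{v'\in\mathcal N(c)\setminus v}a_{cv'}e^j_{v'\to c},\qquad e^{j+1}_{v\to c}=\xi_v^{j+1}\wedge\min_{c'\in\mathcal N(v)\setminus c}\frac{p^j_{c'\to v}}{a_{c'v}} .\tag{1}$$

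The next lemma is the weighted form of the equivalence with the counter-braid decoder noted in [4], [5].

**Lemma 2:** *For all $j$ and $v$, $f_v^j=\min_{c\in\mathcal N(v)}e^j_{v\to c}$.*

*Proof:* Call the right side $\bar f^j_v$, so that $\bar f^{j+1}_v=\xi^{j+1}_v\wedge\min_cp^j_{c\to v}/a_{cv}$. Clearly $\xi^{j+1}\wedge T\bar f^j\le\bar f^{j+1}$. For the reverse inequality it suffices to show, for every edge, that

$$\sum_{v'\ne v}a_{cv'}\bar f^j_{v'}\ge a_{cv}\bar f^{j+1}_v .$$

This is immediate if $\bar f^j_{v'}=e^j_{v'\to c}$ for all $v'\in\mathcal N(c)\setminus v$. Otherwise $j\ge1$, and some such $v'$ has

$$a_{cv'}\bar f^j_{v'}=p^{j-1}_{c\to v'}\ge a_{cv}e^{j-1}_{v\to c}\ge a_{cv}e^{j+1}_{v\to c}\ge a_{cv}\bar f^{j+1}_v .$$

Here $e^{j+1}\le e^{j-1}$ follows from $e^2\le e^0$ by monotonicity. Thus $\bar f^j$ and $f^j$ obey the same recursion. ■

The *free recursion* is (1) with the cap $x_v$ replaced by $\infty$ for $v\in S$; the cap remains $0$ outside $S$. It is monotone and homogeneous. Started from $e^0=1_S$ and multiplied by $\|\mathbf x\|_\infty$, it dominates the messages of the IPA.

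## IV. Analysis on LDPC Matrices

We first show that below the coupled threshold a step profile recedes at positive speed, even when no boundary is held at zero.

**Lemma 3:** *If $\epsilon<\epsilon_w$, there is an integer $N$ such that, for all integers $u\ge1$ and $i>-u$,*

$$\big(F_\epsilon^{Nu}(\epsilon1_{\le0})\big)_i\le4^{-2^u}.$$

*Proof:* Choose $\epsilon<\epsilon'<\epsilon''<\epsilon_w$, and write $\varphi_j=\epsilon'1_{\le-j}$. Each coordinate of $F_1$ is the $(d_v-1)$th power of a non-negative Lipschitz function. By convexity, and since $d_v\ge3$, there is $K\ge1$ with

$$F_\epsilon(z+\sigma)\le F_{\epsilon'}z+K\sigma^2\qquad(0<\sigma\le1).\tag{2}$$

Fix $\sigma=1/(4K)$.

Let $z^0=\varphi_0$ and $z^{t+1}=1_{\le0}F_{\epsilon'}z^t$. These sequences are nonincreasing in both $t$ and $i$. We claim that their pointwise limit $z$ is zero. Otherwise $z_*=\lim_{i\to-\infty}z_i$ is a positive constant fixed point of $F_{\epsilon'}$. Consider the finitely supported sequence $\hat z_i=z_{|i|-L}$. For $|i|\ge r$ we have $(F_{\epsilon'}\hat z)_i\ge\hat z_i$. For $|i|<r$ we have $(F_{\epsilon''}\hat z)_i\to(\epsilon''/\epsilon')z_*>z_*\ge\hat z_i$ as $L\to\infty$. So $\hat z\le F_{\epsilon''}\hat z$ for large $L$, contradicting $\epsilon''<\epsilon_w$.

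Hence there is $t_0$ such that $F_{\epsilon'}z^t\le z^{t+1}+\sigma/4$ for all $t\ge t_0$. Put $j_0=rt_0$. For $t\le t_0$, the sequence $F^t_{\epsilon'}\varphi_{j_0}$ vanishes at positive indices and therefore lies below $z^t$. Using (2) repeatedly gives first $F_\epsilon^{t_0}(\varphi_{j_0}+\sigma)\le z^{t_0}+\sigma$, and then

$$F_\epsilon^t(\varphi_{j_0}+\sigma)\le z^t+\sigma/2\qquad(t>t_0).$$

For some $t_1>t_0$, the right side is at most $\varphi_{j_0+1}+\sigma$. By shift invariance, $F_\epsilon^{jt_1}(\varphi_0+\sigma)\le\varphi_j+\sigma$ for every $j$.

Take $j=(r+1)u$. After $jt_1$ steps, all entries with $i>-j$ are at most $\sigma$. By (2) with $z=0$, each further step replaces such a bound $s$ by $Ks^2$ and loses $r$ positions. Applying $u$ further steps proves the lemma with $N=(r+1)t_1+1$. ■

**Theorem 1:** *Fix $d_v\ge3$, $d_c\ge2$, $w\ge1$ and $\epsilon\in(0,1)$. Consider $(d_v,d_c)$-regular Tanner graphs whose girth divided by $\ln\ln n$ tends to infinity. On the edges let $a_{cv}=R^{\omega_{cv}}$, where the $\omega_{cv}$ are independent and uniform on $\{0,\dots,w-1\}$. Independently, put each variable node in $S$ with probability $\epsilon$.*

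1) *If $\epsilon<\epsilon_w$, there is $R_0$ such that for every fixed $R\ge R_0$, w.h.p. every signal with support $S$ satisfies*
$$\Delta_v^{(l)}\le(\ln n)^{O(1)}\,2^{-l}\,\|\mathbf x\|_\infty\quad\text{for all }v\text{ and }l.$$

2) *If $\epsilon>\epsilon_w$, then for every fixed $R\ge1$ there is $\gamma>0$ such that w.h.p., for every signal with support $S$, at least $\gamma n$ nodes satisfy $\mu^{(l)}_v\le x_v-\gamma x_{\min}$ for all $l$.*

*Proof:* A *claim* is a pair $(g,i)$, where $g=(v\to c)$ is a directed edge and the *level* $i$ is an integer. It stands for "the error on $g$ is at least about $R^i$."

For a set $B$ of claims, let $\mathcal P(B)$ consist of those $(v\to c,i)$ such that every $c'\in\mathcal N(v)\setminus c$ has a neighbor $v'\ne v$ with

$$(v'\to c',\ i+\omega_{c'v}-\omega_{c'v'})\in B .$$

Let $\mathcal Q(B)$ consist of the claims in $\mathcal P(\mathcal P(B))$ with $v\in S$. Comparing each sum in (1) with its largest term gives two facts.

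- (P1) If $e^j_g\ge R^i$ for all $(g,i)\in B$, then, before capping, $e^{j+1}_g\ge R^i$ for all $(g,i)\in\mathcal P(B)$.
- (P2) If $e^j_g\le KR^i$ for all $(g,i)\notin B$, then $e^{j+1}_g\le d_cKR^i$ for all $(g,i)\notin\mathcal P(B)$.

On a tree, suppose that claims on distinct incoming edges belong to $B$ independently of one another and of the weights in $\mathcal P$, with probability $z_i$ at level $i$. Averaging over $\omega_{c'v'}$ and then over $\omega_{c'v}$ shows that $(g,i)\in\mathcal P(B)$ with probability $(\Phi z)_i$. Thus $\mathcal Q$ has density evolution $F_\epsilon$, and *the level plays the role of the spatial position*. All neighborhoods used below have radius $O(\ln\ln n)$, so they are trees.

*Part 1.* Let $B_0$ be the set of claims with $v\in S$ and $i\le0$. Take $N$ from Lemma 3 and $u=\lceil\log_2\log_2n\rceil$. A given claim $(g,1-u)$ belongs to $\mathcal Q^{Nu}(B_0)$ with probability at most $n^{-2}$, so w.h.p. none does. By (P2), the free recursion started from $1_S$ then satisfies

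$$e^{2Nu}\le d_c^{2Nu}R^{1-u}\,1_S\le2^{-2Nu}\,1_S$$

whenever $R\ge R_0=(2d_c)^{4N}$.

By monotonicity and homogeneity, this contraction repeats every $2Nu$ steps. A single step multiplies the largest message by at most $d_cR^w$. Hence $e^j\le(2d_cR^w)^{2Nu}2^{-j}$ for all $j$. Lemmas 1 and 2 give Part 1.

*Part 2.* We construct a set of claims that sustains itself on the finite graph, following the idea of [11].

*Step 1: a stable fixed point.* By Definition 1, there is a finite set $I$ of non-positive integers with the following property. For all $\epsilon'$ in an interval ending at $\epsilon$, the greatest fixed point $z(\epsilon')\in[0,1]^I$ of $1_IF_{\epsilon'}$ is nonzero. It is nondecreasing in $\epsilon'$, and hence differentiable almost everywhere. By Lemma 1 we may thin $S$ and rescale. So we may assume that $\epsilon$ is a point of differentiability and that $\mathbf x=1_S$.

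Put $z=z(\epsilon)$ and $q=z'(\epsilon)\ge0$. Shrink $I$ to the support of $z$; the deleted coordinates of $q$ are zero by monotonicity. Let $G=1_IF_\epsilon$, with Jacobian $DG\ge0$. Differentiating the fixed-point equation gives

$$q=DG(z)\,q+z/\epsilon .$$

So $q>0$ and $DG(z)q<q$ in every coordinate. By continuity, there are $\eta>0$ and $\lambda<1$ such that $\pi=z-\eta q$ is positive and $DG\,q\le\lambda q$ throughout the box $[\pi,z]$. Consequently,

$$z-\lambda^d\eta q\le G^d(\pi)\le z,\qquad D(G^d)(\pi)\,\pi=O(\lambda^d).\tag{3}$$

*Step 2: robust formulas.* Let $\mathcal Q_I$ be $\mathcal Q$ restricted to levels in $I$. The statement $(g,i)\in\mathcal Q_I^d(B)$ unfolds into a monotone Boolean formula on a tree, with one claim at each leaf. We call it the formula of depth $d$. It is determined by its *interior*: the weights in the tree and the membership in $S$ of the non-leaf variable nodes.

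Say that the leaves are *$\pi$-random* if they are true independently, with probability $\pi_{i'}$ at level $i'\in I$ and probability zero at other levels. The formula is then true with probability $G^d(\pi)_i$. By Russo's formula and (3), the expected number of true pivotal leaves is $O(\lambda^d)$.

Call the formula *robust* if it is true and remains true when any one leaf is made false. With $\pi$-random leaves, this has probability at least $z_i-O(\lambda^d)$. Fix $d$ so that this is at least $\pi_i$ for all $i\in I$. Let $H$ be the number of leaves at depth $d$, and put $\zeta_t=2^{-2^t}/H^2$.

For another depth $d_0$, let $Z$ be the conditional probability, given the interior, that the formula is true with $\pi$-random leaves. The Efron–Stein inequality bounds $\mathbb E[Z(1-Z)]$ by the expected number of true pivotal leaves. Therefore

$$\Pr(Z\ge1-\zeta_0)\ge\mathbb EZ-\mathbb E[Z(1-Z)]/\zeta_0\ge z_i-O(\lambda^{d_0}).$$

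Fix $d_0$ so that this is also at least $\pi_i$ for all $i\in I$.

*Step 3: amplification.* Let $B_0$ now be the set of claims with level in $I$ and $Z\ge1-\zeta_0$. Let $B_t$ be the set of claims with level in $I$ whose formula of depth $d$ is robust when its leaves are evaluated by membership in $B_{t-1}$. Membership in $B_t$ depends only on the interior of depth $d_t=d_0+td$. By induction on $t$:

- A claim of level $i\in I$ lies in $B_t$ with probability at least $\pi_i$. This holds because robustness is monotone and distinct leaves have disjoint subtrees.
- For a claim in $B_t$, the formula of depth $d_t$ with $\pi$-random leaves is false with conditional probability at most $\zeta_t$. Indeed, two independent subformulas belonging to $B_{t-1}$ must fail, and $H^2\zeta_{t-1}^2=\zeta_t$.

Take $t=\lceil\log_2(2\log_2n)\rceil$, so that $\zeta_t\le n^{-2}$, and put $B=B_t$. Given the interior of depth $d_t$, the leaves belong to $B$ independently, with probabilities at least $\pi$. A union bound over the $O(n)$ claims shows that w.h.p.

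$$B\subseteq\mathcal Q_I^{d_t}(B).$$

All levels in $I$ are non-positive, so the cap $x_v=1$ does not affect (P1). It follows that $e^j_g\ge R^i$ for every $(g,i)\in B$ and every multiple $j$ of $2d_t$.

*Step 4: counting.* Fix $i\in I$ and a node $v$. For each $c\in\mathcal N(v)$ choose a neighbor $v'\ne v$. For each $c'\in\mathcal N(v')\setminus c$ choose a neighbor $v''\ne v'$. With probability at least $\epsilon\pi_i^{d_v(d_v-1)}$, we have $v\in S$ and all the claims $(v''\to c',i)$ lie in $B$. Then, on the event of Step 3, (1) and Lemmas 1 and 2 give $f^j_v\ge R^{i-2w}$ for all even $j$.

Each of these $n$ local events is independent of all but $(\ln n)^{O(1)}$ of the others. By Chebyshev's inequality, w.h.p. linearly many of them occur. ■

Graphs with logarithmic girth exist [13], so the hypothesis can be met. The case $w=1$ shows that the binary matrix on the same graph has threshold $\epsilon_1$. The following bounds, whose constants are not optimized, compare the two thresholds.

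**Proposition 1:** *We have $\epsilon_1\le\epsilon_w$ and*

$$\epsilon_1\le\frac{2\ln(2d_v-2)}{d_c-1},\qquad\epsilon_w\ge\frac1{26}\Big(\frac{d_v-1}{d_c-1}\Big)^2\quad\text{if }d_c\ge d_v\text{ and }w\ge d_v-1 .$$

*Thus, as the degrees grow with $m/n=d_v/d_c\le1$ fixed and $w\ge d_v-1$, the binary threshold tends to zero while $\epsilon_w$ stays bounded away from zero.*

*Proof:* Write $\phi(s)=(1-(1-s)^{d_c-1})^{d_v-1}$. If $z\le F_\epsilon z$, then $s=\max_iz_i$ satisfies $s\le\epsilon\phi(\phi(s))$. Hence $\epsilon_1\le\epsilon_w$.

If $2\ln(2d_v-2)/(d_c-1)\le\epsilon\le1$, then $\phi(\epsilon/2)\ge1-(d_v-1)e^{-(d_c-1)\epsilon/2}\ge1/2$. So $\epsilon\phi(\phi(\epsilon/2))\ge\epsilon/2$, which gives the bound on $\epsilon_1$.

For the last bound, put $a=(d_v-1)/w\le1$, $b=(d_c-1)/w$ and $\lambda=e^{-a/2}$. Suppose that $z_i\le K\lambda^i$ for all $i$. Then

$$(\Phi z)_i\le\Big(\frac1w\sum_{j=i-w+1}^{i}\min\Big\{1,\frac{bK\lambda^j}{1-\lambda}\Big\}\Big)^{d_v-1}.$$

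Let $i_0$ be the least integer with $bK\lambda^{i_0}/(1-\lambda)\le1/2$, and put $u=i-i_0+1$. For $1\le u\le w$, the right side is at most $(1-u/(2w))^{d_v-1}\le\lambda^u$. For $u>w$, it is at most $(\lambda^{u-w}/2)^{d_v-1}\le\lambda^u$. For $u\le0$, it is at most $1\le\lambda^u$. By the minimality of $i_0$,

$$(\Phi z)_i\le\frac{2b}{1-\lambda}K\lambda^i\le5.09\,\frac ba\,K\lambda^i .$$

Apply this twice to a nonzero, finitely supported $z\le F_\epsilon z$, with the least possible $K$. We obtain $1\le26\epsilon(b/a)^2$. ■

## V. Analysis on Dense Matrices

In this section the entries of $A$ are i.i.d. and strictly positive, and $\mathbf x$ is a deterministic signal. The ratios $\delta=m/n$ and $\epsilon=k/n$ converge to positive finite limits. We first show that light tails do not suffice.

**Proposition 2:** *If $\Pr(a_{cv}>s)=o(1/s)$, in particular if the mean is finite, then w.h.p. $(1-o(1))k$ nodes satisfy $\mu_v^{(l)}\le x_v-x_{\min}$ for all $l$.*

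*Proof:* Let $a_0$ be a median of the entries, and let $S'=\{v\in S:\max_ca_{cv}\le a_0k/4\}$. By the tail assumption, w.h.p. $|S\setminus S'|=o(k)$. By Chernoff's bound, w.h.p. every row has $k/3$ entries in $S$ that are at least $a_0$. Hence $T1_{S'}\ge1_{S'}$, and $f^j\ge x_{\min}1_{S'}$ for all $j$. ■

From now on assume that $\Pr(a_{cv}>s)\sim\text{const}\cdot s^{-\alpha}$ as $s\to\infty$, with $0<\alpha<1$. Define

$$\kappa=\Gamma(1+\alpha)\Gamma(1-\alpha)=\frac{\pi\alpha}{\sin\pi\alpha},\qquad\rho=\lim_{n\to\infty}\Big(\frac{\kappa\sqrt{kn}}m\Big)^{1/\alpha}.$$

The model is solvable because the two updates in (1) exchange two families of laws. A weighted sum of errors is asymptotically stable, and a minimum of ratios is asymptotically Weibull. To control infinitely many iterations, we follow a truncated recursion for slightly more than $\ln\ln n$ steps and then use homogeneity. Set

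$$\Lambda=(\ln n)^{6/\alpha},\qquad\tau=\Lambda^{-3/(1-\alpha)},\qquad h=2\lceil(\ln\ln n)^2\rceil .$$

Scaling $A$ does not change the errors. After scaling, the quantile representation couples $a_{cv}$ with $b_{cv}=(nU_{cv})^{-1/\alpha}$, where the $U_{cv}$ are independent and uniform on $(0,1)$. Call a pair $(c,v)$ *heavy* if $b_{cv}>\tau$, and *light* otherwise. In this coupling, $a_{cv}\le Kb_{cv}$ for a constant $K$, and $a_{cv}=(1+o(1))b_{cv}$ uniformly over heavy pairs.

Let $V_j=S$ for even $j$ and $V_j=V$ for odd $j$, and put $\beta_j=|V_j|/n$. The *truncated recursion* is

$$\tilde p^j_{c\to v}=\max\Big\{\frac{s_j}\Lambda,\sum_{\substack{v'\in V_j\setminus v\\ b_{cv'}>\tau}}b_{cv'}\tilde e^j_{v'\to c}\Big\},\qquad\tilde e^{j+1}_{v\to c}=\min\Big\{\Lambda s_{j+1},\min_{\substack{c'\ne c\\ b_{c'v}>\tau}}\frac{\tilde p^j_{c'\to v}}{b_{c'v}}\Big\}.\tag{4}$$

It is defined for all pairs, heavy or light, except that $\tilde e^j_{v\to c}=0$ for $v\notin V_j$. We use two starts: (I) $\tilde e^0=1_S$, and (II) $\tilde p^0\equiv1$.

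The scales $s_j$ are defined by running (4) on a Poisson tree. The labels $b$ on the child edges of each node form a Poisson process on $(\tau,\infty)$. Its intensity is $\delta\alpha b^{-\alpha-1}db$ at a variable node, and $\beta_j\alpha b^{-\alpha-1}db$ at a measurement node sending $\tilde p^j$. We put $s_0=1$ and

$$s_{j+1}^{-\alpha}=\delta\,\mathbb E(\tilde p^j)^{-\alpha}.$$

**Lemma 4:** *For either start, $s_1$ has a positive finite limit, and*

$$s_{j+1}/s_j=(1+o(1))(\kappa\beta_j/\delta)^{1/\alpha}$$

*uniformly in $j\ge1$. On the Poisson tree, the events $\tilde e^j\ge\Lambda^{-1/2}s_j$ and $\tilde p^j\le\Lambda^{1/2}s_{j+1}$ have probability $1-o(1)$, uniformly in $j$.*

*Proof:* Let $Y=\min\{\Lambda,W\}$, where $W^\alpha$ is exponential with mean one. We show inductively that $\tilde e^j$ has the law of $s_jY$ for $j\ge1$. At $j=0$ under start (I), use $Y=1$ in what follows. Under start (II), the first calculation is not needed at $j=0$.

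We have $\tilde p^j=s_j\max\{1/\Lambda,X\}$, where $X=\sum_ib_iY_i$ is a compound Poisson sum. For $\lambda\ge0$,

$$-\ln\mathbb Ee^{-\lambda X}=\beta_j\,\mathbb E\!\int_\tau^\infty(1-e^{-\lambda bY})\,\alpha b^{-\alpha-1}db=\beta_j\Gamma(1-\alpha)\,\mathbb E[Y^\alpha]\,\lambda^\alpha-\Theta(\lambda),$$

where the remainder satisfies $0\le\Theta(\lambda)\le\lambda\Lambda\alpha\tau^{1-\alpha}/(1-\alpha)\le\lambda/\Lambda$ for large $n$. Since $\mathbb EY^\alpha\to1$, the sum $X$ converges in law to a positive stable variable. Moreover,

$$\mathbb E(X+1/\Lambda)^{-1}=\int_0^\infty\mathbb Ee^{-\lambda(X+1/\Lambda)}d\lambda$$

is bounded. Hence $\max\{1/\Lambda,X\}^{-\alpha}$ is uniformly integrable, and its mean is asymptotic to

$$\frac1{\Gamma(\alpha)}\int_0^\infty\lambda^{\alpha-1}e^{-\beta_j\Gamma(1-\alpha)\lambda^\alpha}d\lambda=\frac1{\kappa\beta_j}.$$

This gives the ratio $s_{j+1}/s_j$. It is uniform in $j$ because, for $j\ge1$, the law of $X$ depends only on $n$ and the parity of $j$.

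Now let $0<t\le\Lambda s_{j+1}$. Since $\Lambda^2\tau\to0$, we have $\tilde p^j/t\ge\tau$ surely. The number of children with $\tilde p^j/b\le t$ is therefore Poisson with mean $\delta t^\alpha\mathbb E(\tilde p^j)^{-\alpha}=(t/s_{j+1})^\alpha$. So $\tilde e^{j+1}$ has the law of $s_{j+1}Y$, which completes the induction. The probability estimates follow from the law of $Y$ and the tightness of $X$. ■

**Lemma 5:** *For either start, w.h.p. the terms $s_j/\Lambda$ and $\Lambda s_{j+1}$ can be deleted from (4) without changing any message up to time $h$.*

The proof is given in the Appendix.

**Theorem 2:** *Let $A$ have i.i.d. positive entries with $\Pr(a_{cv}>s)\sim\text{const}\cdot s^{-\alpha}$, where $0<\alpha<1$. Let $m/n$ and $k/n$ have positive finite limits, and fix $\theta>0$.*

1) *If $\rho<\theta<1$, then w.h.p. $\Delta_v^{(l)}\le(\ln n)^{7/\alpha}\,\theta^l\,\|\mathbf x\|_\infty$ for all $v$ and $l$.*

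2) *If $\theta<\rho$ and $\theta\le1$, then w.h.p. there is $\eta=\eta(A,\mathbf x)>0$ such that $\Delta^{(l)}_v\ge\eta\,\theta^l$ for all $v$ and $l$.*

*In particular, if $\lim m/\sqrt{kn}>\kappa$, then w.h.p. the IPA converges, with asymptotic rate $\rho+o(1)$. If $\lim m/\sqrt{kn}<\kappa$, then w.h.p. no interval shrinks to a point, and some nonzero coordinate is estimated as zero at every iteration.*

*Proof:* In each row, the sum of the light $b_{cv}$ has mean $O(\tau^{1-\alpha})$ and terms at most $\tau$. Since $\tau^{-\alpha}\ge(\ln n)^{18}$, Chernoff's bound shows that w.h.p. all these sums are $O(\Lambda^{-3})$. Assume this and the conclusion of Lemma 5.

Apply the free recursion of $A$ to the truncated messages. In a sum, the light pairs contribute $O(\Lambda^{-3}\cdot\Lambda s_j)=o(\tilde p^j)$, because $\tilde p^j\ge s_j/\Lambda$. In a minimum, a light pair contributes at least $s_j/(K\Lambda\tau)\ge\Lambda s_{j+1}\ge\tilde e^{j+1}$. Hence each free update reproduces (4) within a uniform factor $1+o(1)$.

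By monotonicity and homogeneity, the free messages with the same start are within a factor $(1+o(1))^{j+1}$ of the truncated ones, for $j\le h$. By Lemma 4, $s_{j+2}/s_j\to\rho^2$ uniformly in $j\ge1$. Also $\Lambda^{1/h}\to1$.

For Part 1, use start (I). The bound $\tilde e^j\le\Lambda s_j$ shows that the free messages satisfy

$$e^j=O(\Lambda\theta^j)\quad(j\le h),\qquad e^h\le\theta^h1_S .$$

Since $h$ is even, homogeneity extends the first estimate to all $j$. Lemmas 1 and 2 give Part 1.

For Part 2, use start (II). The bound $\tilde p^h\ge s_h/\Lambda$ shows that the free messages satisfy $p^h\ge\theta^h$ on every pair. Choose $\eta_0>0$ so small that two conditions hold:

- $\eta_0$ is at most every initial message $p^0_{c\to v}$ of the IPA. These messages are positive because $k\ge2$.
- The free orbit from $p^0\equiv\eta_0$ stays below the caps $\xi^j$ for $h$ steps.

Since $\theta\le1$, the free orbit from $p^0\equiv\eta_0\theta^{ih}$ also stays below the caps for $h$ steps, for every $i\ge0$. It is therefore an orbit of (1). By induction and monotonicity, the messages of the IPA satisfy $p^{ih}\ge\eta_0\theta^{ih}$ for all $i$. Lemma 2 gives

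$$f_v^{ih+1}\ge\eta_0\theta^{ih}/\max_ca_{cv}.$$

The odd-indexed errors are nonincreasing, so Part 2 follows. For $\rho>1$, take $\theta=1$ and apply the last statement of Lemma 1. ■

**Example 2:** *Take $a_{cv}=U_{cv}^{-2}$, so that $\alpha=1/2$. The transition is at $m=\frac\pi2\sqrt{kn}$, and above it the rate is $\pi^2kn/(4m^2)$ per iteration. With $m=n/2$, the limiting sparsity is $k/n=1/\pi^2$.*

The values $\kappa=\pi/2$ at $\alpha=1/2$ and $\kappa\to1$ as $\alpha\to0$ also appear in the one-pass bound of [7]. That bound needs more measurements for higher accuracy. In Theorem 2, the same measurements give every accuracy.

## VI. Conclusion and Discussion

Random weights change the convergence threshold of the IPA, although they leave its finite-time failing sets unchanged. On regular graphs of large girth with $d_v\ge3$, sufficiently spread geometric weights approach the spatially coupled threshold and cannot exceed it. Below that threshold, relative accuracy $\eta$ takes $O(\ln\ln n+\ln(1/\eta))$ iterations of linear cost, and no measurements are spent on terminating a chain. On dense matrices with tail index $\alpha<1$, both the threshold and the rate have closed forms.

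The price is dynamic range. It is independent of $n$ in Theorem 1, but our $R_0$ is large, and it grows polynomially with $n$ in Theorem 2. The dependence of the threshold on moderate $R$, and the effect of noise, remain open. Our theorems also do not cover the particular experiment of [1], which uses $d_v=2$ and weights uniform on $(0,1)$.

## Appendix: Proof of Lemma 5

Fix $j<h$ and $v\in V_{j+1}$. We show that, with probability $1-o(n^{-2})$, two heavy neighbors $c$ of $v$ satisfy $\tilde p^j_{c\to v}/b_{cv}\le\Lambda s_{j+1}$. One of them remains whichever neighbor is excluded in (4).

Reveal the column of $v$. The number of its entries above $\Lambda^{-1/2}$ is binomial with mean $\delta\ln^3n$. So, with probability $1-o(n^{-2})$, there are at least $\lceil\ln^2n\rceil$ such entries and at most $n^{1/10}$ heavy entries. Select $\lceil\ln^2n\rceil$ neighbors with $b_{cv}>\Lambda^{-1/2}$ as *candidates*. Mark $v$ and all its heavy neighbors as *seen*.

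A *trial* takes an unused candidate $c$ and explores, breadth first, the heavy edges that enter the computation of $\tilde p^j_{c\to v}$. Pairs are revealed one at a time, and nodes reached by heavy edges become seen. The trial is aborted as soon as a newly revealed heavy edge leads to a seen node, or $n^{1/10}$ nodes have been visited. If the aborting edge leads to a candidate, that candidate is discarded. Each trial discards at most one other candidate, so at least $\frac12\ln^2n$ trials take place. At most $n^{1/5}$ nodes are ever seen.

Condition on all earlier trials. When a node is explored, its pairs with unseen nodes have not been revealed. Each pair is heavy with probability $\tau^{-\alpha}/n$, and a heavy label has the same law as in the Poisson tree. The children of this node can therefore be coupled with Poisson children, with no new heavy edge to a seen node, except with probability $n^{-4/5+o(1)}$.

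The Poisson tree of depth $2h+2$ has expected size $O(\tau^{-\alpha})^{2h+2}=n^{o(1)}$. Thus, with conditional probability $1-o(1)$, the trial is completed and $\tilde p^j_{c\to v}$ equals the coupled tree message.

By Lemma 4, each trial yields $\tilde p^j_{c\to v}\le\Lambda^{1/2}s_{j+1}$ with conditional probability at least $1/2$. Fewer than two successes in $\frac12\ln^2n$ trials has probability $o(n^{-2})$. Since $b_{cv}>\Lambda^{-1/2}$ for every candidate, the assertion follows.

Now run the same exploration from a measurement node $c$ at a time $j\le h$, with candidates in $V_j$. Under start (II), only $j\ge1$ is needed. With probability $1-o(n^{-2})$, two candidates $v$ have $\tilde e^j_{v\to c}\ge\Lambda^{-1/2}s_j$, and hence $b_{cv}\tilde e^j_{v\to c}\ge s_j/\Lambda$. Every sum in (4) at $c$ contains one of these two terms. A union bound over the $O(nh)$ choices of node and time completes the proof. ■
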